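# Exact Constants and a Spectral Threshold for Geo-Indistinguishable Big Histograms on Roads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bit flipping under ε-geo-indistinguishability estimates a histogram over $n$ equally spaced locations with squared error about $4n/\delta^2$ per participant, where $\delta$ is the privacy budget between adjacent locations. This paper studies how far that error can be reduced when the locations lie along roads, distance is measured along the roads, and $\delta\to0$. On any fixed road network, the optimal error is asymptotic to $(16/\pi^2)\,n/\delta^2$ if and only if $\epsilon^2$ is at most the spectral gap of the network. On the unit segment the threshold is $\epsilon=\pi$. On a ring we find the optimal constant for every budget. On a segment or ring much longer than $1/\epsilon$, the optimal error is asymptotic to $16(\pi+4)/(\pi^2\delta^3)$. The upper bounds use non-interactive unbiased mechanisms. The lower bounds cover sequentially interactive protocols, with any number $N$ of participants for unbiased estimators and with $N\gg n/\delta^3$ for arbitrary estimators.**

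## I. Introduction

Spatial crowdsensing often asks how many participants are at each of many finely spaced locations. Geo-indistinguishability [2] protects the participants by requiring nearby locations to produce similar reports. A fine histogram has to separate exactly those locations, so its error grows quickly with the resolution.

Wang, Huang, Wang, Shen, Xu and Yang [1] proposed the bit flipping matrix mechanism (BFMM) for this task. They judged the search for an optimal matrix impractical and gave two efficient constructions. Their first test scenario consists of equally spaced locations on $[0,1]$. With $n$ locations and budget $\delta$ between neighbours, their squared error per participant is
$$n\,\frac{e^{\delta/2}}{(e^{\delta/2}-1)^2}\sim\frac{4n}{\delta^2}.$$
The later threshold encoding of Xiang et al. [3] lowers the constant on a segment from 4 to 2. Under ordinary local differential privacy the best constant is known [4], [5]. To our knowledge it has not been determined under geo-indistinguishability, even on a line.

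In this paper we view a report as a likelihood function on the locations, whose logarithm changes by at most $\delta$ per step. This allowance can be spent on a steady drift, which reveals the participant's region, or on rapid fluctuation, which separates adjacent locations. The optimal error depends on the best spectrum for the fluctuation and on the best division between the two uses. Our contributions, all for equal spacing and $\delta\to0$, are as follows:

- We show that the optimal constant is $16/\pi^2\approx1.62$ on every fixed road network whose spectral gap is at least $\epsilon^2$. BFMM can then be improved by exactly the factor $\pi^2/4$. For every larger budget, drift gives a strictly smaller constant.
- We determine the optimal constant on rings for all budgets, and on long segments. The lower bound comes from a sharp inequality of Nash type for functions with $|F'|\le F$.
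- We construct matching mechanisms. The main difficulty is to realize the optimal spectrum with steps that use the whole budget and have prescribed drifts. We do this by mixing determinantal point processes with linear hash functions.

Section II gives the model and the main theorems. Section III describes the mechanism, and Section IV implements it. Section V proves the lower bounds. Section VI reviews related work, and Section VII concludes.

## II. Definitions

### A. System Model

A *road network* $\mathcal G$ is a finite connected graph whose edges, the roads, are intervals of positive length. Distance $d$ is shortest-path distance. Segments and rings are special cases. The *spectral gap* of $\mathcal G$ is
$$\lambda_1=\min\Big\{\textstyle\int\phi'^2\big/\int\phi^2\;:\;\phi\ne0\text{ Lipschitz on }\mathcal G,\ \int\phi=0\Big\}.$$
It equals $\pi^2$ for the unit segment and $4\pi^2$ for the ring of length one.

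We assume that all road lengths are multiples of $h$ and cut the roads into pieces of length $h$. The endpoints of the pieces form the set $S$ of $n$ *buckets*. Each of $N$ participants holds a bucket, and $H\in\mathbb R^S$ is their histogram. An untrusted aggregator computes an estimate $\hat H$ from their reports.

### B. Privacy Definition

*Definition 1 ([2]):* A mechanism $Q$ is ε-geo-indistinguishable if $Q(T\mid x)\le e^{\epsilon d(x,x')}Q(T\mid x')$ for all $x,x'\in S$ and all events $T$.

It suffices to check adjacent buckets. We write
$$\delta=\epsilon h,\qquad \Lambda=\epsilon\cdot(\text{total length of }\mathcal G),$$
so that $n\delta=\Lambda+O(\delta)$.

In a *protocol*, each participant reports once through an ε-geo-indistinguishable mechanism. That mechanism may depend on public randomness and on earlier reports.

### C. Optimal Error

The error of a protocol is the maximum of $E\|\hat H-H\|_2^2/N$ over all data sets. Let $R^{\rm all}$ be its infimum over all protocols and estimators. Let $R^{\rm unb}$ be the infimum when $\hat H$ must be unbiased.

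A *linear scheme* is a single mechanism together with a decoder $\hat e$ such that $E_x\hat e=e_x$, the unit vector of the input $x$. The aggregator adds the decoded reports. BFMM is a linear scheme. Let $R^{\rm lin}$ be the infimum of $\max_xE_x\|\hat e\|^2$ over ε-geo-indistinguishable linear schemes. Then
$$R^{\rm all}\le R^{\rm unb}\le R^{\rm lin}.$$

Below, $R$ denotes any of these three quantities. **For $R^{\rm all}$ we assume $N\delta^3/n\to\infty$.** The other two need no assumption on $N$.

***Theorem 1:*** Fix a road network and $\epsilon>0$, and let $h\to0$. If $\epsilon^2\le\lambda_1$, then
$$\frac{\delta^2R}{n}\to\frac{16}{\pi^2}.$$
If $\epsilon^2>\lambda_1$, then $\limsup\delta^2R/n<16/\pi^2$.

Define $K(\Lambda)=\Lambda$ for $\Lambda\le2\pi$. For $\Lambda>2\pi$, define it through a parameter $s\in(0,1)$ by
$$\Lambda=2\pi+4(\operatorname{artanh}s-\arctan s),\qquad K=2\pi+4(s-\arctan s).\tag{1}$$
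The function $K$ increases to $K(\infty)=\pi+4$.

***Theorem 2:*** Fix $\Lambda>0$ and let $\delta\to0$. On a ring,
$$\delta^3R\to\frac{16}{\pi^2}K(\Lambda).$$
On a segment, $\liminf\delta^3R\ge(8/\pi^2)K(2\Lambda)$.

***Theorem 3:*** On segments or rings, if $\delta\to0$ and $\Lambda\to\infty$ at any rates, then
$$\delta^3R\to\frac{16(\pi+4)}{\pi^2}.$$

From now on we measure length in units of $1/\epsilon$. Adjacent buckets are then $\delta$ apart, the budget is 1, and the threshold condition reads $\lambda_1\ge1$.

## III. Correlated Block Mechanism

Fix a prime $B\ge11$ and put $\eta=B^{-1/3}$, so that $2/B\le\eta/2$. In Sections III and IV, $o(1)$ refers to $\delta\to0$ with $B$ fixed. We let $B\to\infty$ afterwards.

### A. Envelopes and Patterns

Orient each road and fill its interior with disjoint *blocks* of consecutive buckets $x_0,\dots,x_{B-1}$. This leaves $O(B)$ buckets uncovered. The *span* of a block runs from $x_0$ to the bucket $x_B$ that follows it.

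Drift is described by *envelopes*. These are positive Lipschitz functions $g_y$ on $\mathcal G$, indexed by a measure space, such that $\int g_y(x)\,dy=1$ for every $x$. Their slopes $u_y=g_y'/g_y$ must lie in $[-1,1]$.

Fluctuation is described by *patterns*. A pattern is a finitely supported random vector $(\tau_j)_{j\in\mathbb Z_B}$ with $\sum_j\tau_j=0$, whose law is invariant under cyclic shifts. In particular $E\tau_j=0$. The pattern *fits* a slope $u$ if $|u+\tau_j|\le1+\eta$ always holds. Its *spectrum* is
$$\Psi(t)=\frac1B\,E\Big|\sum_j\tau_je^{2\pi ijt}\Big|^2,\qquad t\in\Big\{\frac1B,\dots,\frac{B-1}B\Big\}.$$
All sums over $t$ run over these frequencies.

A *design* consists of envelopes and, for each $y$ and each block $b$, a pattern that fits all values of $u_y$ on the span of $b$. Write $\Psi_{y,b}$ for its spectrum.

Given $y$, define a random vector $\xi\in\mathbb R^S$ as follows. Draw the patterns independently. Put $\xi^0(x_j)=\sum_{i<j}\tau_i$ on each block, and $\xi^0=0$ on uncovered buckets. Then put $\xi=\xi^0+\eta\zeta$, where $\zeta$ consists of independent fair signs. Let $\nu_y$ be the law of $\xi$. We have $E\xi=0$ and $|\xi_x|\le3B$. Assume that $3B\delta<1/2$.

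---
**Algorithm 1** Correlated Block Mechanism

**Input:** A design and a participant's bucket $x$.
**Output:** A report $(y,\xi)$.

1. Draw $y$ with density $g_y(x)$.
2. Draw $\xi\sim\nu_y$ and accept it with probability $(1+\delta\xi_x)/2$. Repeat this step until a draw is accepted.
3. **return** $(y,\xi)$.
---

The report has density $g_y(x)(1+\delta\xi_x)$ with respect to $dy\,\nu_y(d\xi)$.

### B. Privacy Constraints

***Lemma 1:*** For small $\delta$, Algorithm 1 is $(1+4\eta)$-geo-indistinguishable.

*Proof:* Across the $j$-th edge of a span, $\xi^0$ changes by $\tau_j$. This includes the last edge, because $\sum_j\tau_j=0$. The logarithm of the density therefore changes by
$$\int_{x_j}^{x_{j+1}}(u_y+\tau_j)+\delta\eta(\zeta_{x_{j+1}}-\zeta_{x_j})+O(B^2\delta^2).$$
For small $\delta$ this has absolute value at most $(1+4\eta)\delta$. On all other edges the same formula holds with $\tau_j=0$. ∎

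To obtain budget exactly 1, we always run the design on a copy of the network shrunk by the factor
$$\rho=1/(1+4\eta).$$
This replaces $\delta$ and $\Lambda$ by $\rho\delta$ and $\rho\Lambda$. Note that $\rho\to1$ as $B\to\infty$.

### C. Histogram Estimator

The target spectrum is
$$\sigma(t)=\frac\pi2\sin\pi t=\sum_{m\ge1}\frac{4\sin^2\pi mt}{4m^2-1},\qquad0\le t\le1,\tag{2}$$
where the second equality is the Fourier series of $|\sin|$. We will use
$$\frac1B\sum_t\sigma(t)=\frac{\pi}{2B}\cot\frac{\pi}{2B}\le1.\tag{3}$$

For a distribution $p$ on $S$ and a block $b$ starting at $x_0$, define
$$\bar g_y=\sum_xp_xg_y(x),\qquad \Psi_b(t)=\int\frac{g_y(x_0)^2}{\bar g_y}\Psi_{y,b}(t)\,dy,\qquad W=\min_{x\in S}\int\frac{g_y(x)^2}{\bar g_y}\,dy.$$

***Lemma 2:*** For every $p$, Algorithm 1 has an unbiased decoder with
$$\sum_xp_xE_x\|\hat e\|^2\le(1+o(1))\frac n{\delta^2}\left[\frac{16}{\pi^2}\operatorname*{avg}_b\frac1B\sum_t\frac{\sigma(t)^2}{\Psi_b(t)}+\frac\eta W\right].\tag{4}$$
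The $o(1)$ is uniform in $p$ and in the design.

*Proof:* Let $G_y=\operatorname{diag}(g_y(x))_{x\in S}$ and $C_y=E_{\nu_y}\xi\xi^T\succeq\eta^2I$. Put
$$\Sigma=\int\frac{G_yC_yG_y}{\bar g_y}\,dy,\qquad\hat e(y,\xi)=\frac{\Sigma^{-1}G_y\xi}{\delta\bar g_y}.$$
Since $E_{\nu_y}[\xi(1+\delta\xi_x)]=\delta C_ye_x$, we get $E_x\hat e=\Sigma^{-1}\Sigma e_x=e_x$. The $p$-average of the report density is at most $(1+3B\delta)\bar g_y$. Hence the left side of (4) is at most $(1+3B\delta)\delta^{-2}\operatorname{tr}\Sigma^{-1}$.

The matrix $\Sigma$ is block diagonal. On a block, $G_y=g_y(x_0)(I+O(B\delta))$ and $\eta^2I\preceq C_y\preceq9B^3I$. So, up to a factor $1-o(1)$, this block of $\Sigma$ dominates the corresponding block of
$$\int\frac{g_y(x_0)^2}{\bar g_y}\,C_y\,dy.$$
The latter block has all eigenvalues at least $\eta^2W$.

By shift invariance, distinct Fourier coefficients of a pattern are uncorrelated. Also, $\tau$ is the cyclic difference sequence of $\xi^0$. Thus the compression of this block to the vectors with sum zero has eigenvalues at least $\Psi_b(t)/(4\sin^2\pi t)$. By eigenvalue interlacing, the trace of its inverse is at most
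$$\sum_t\frac{4\sin^2\pi t}{\Psi_b(t)}+\frac1{\eta^2W}.$$
Each uncovered bucket contributes at most $1/(\eta^2W)$. There are at most $n/B=\eta^3n$ blocks, and $4\sin^2\pi t=(16/\pi^2)\sigma(t)^2$. This proves (4). ∎

***Lemma 3:*** Suppose that for every $p$ some private linear scheme has $\sum_xp_xE_x\|\hat e\|^2\le T$. Then $R^{\rm lin}\le T$.

*Proof:* The vectors $(E_x\|\hat e\|^2)_x$ of private linear schemes form a convex set, since a scheme can be chosen at random and announced. Suppose this set misses $\{z:\max_xz_x<T'\}$ for some $T'>T$. A separating hyperplane then gives a distribution $p$ under which every scheme has average at least $T'$, a contradiction. ∎

## IV. Implementation

This section proves the upper bounds in Theorems 1–3.

### A. A Flat Approach

Use the single envelope $g\equiv1$ and the following *pairing pattern*. Draw $m\ge1$ with probability $2/(4m^2-1)$. If $B$ divides $m$, put $\tau=0$. Otherwise draw $U$ uniformly from $\mathbb Z_B$ and form the pairs
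$$\{U+2im,\;U+(2i+1)m\},\qquad0\le i<(B-1)/2.$$
Give each pair the values $(1,-1)$ or $(-1,1)$, independently and with equal probability. Give the remaining position the value 0.

This pattern fits slope 0. Given $m$, its spectrum is $2(1-1/B)\sin^2\pi mt$. By (2), its overall spectrum is $(1-1/B)\sigma(t)$. Lemmas 1–3 and (3) give
$$\limsup\frac{\delta^2R^{\rm lin}}n\le\rho^{-2}\Big[\frac{16}{\pi^2(1-1/B)}+\eta\Big].$$
Letting $B\to\infty$ gives the upper bound $16/\pi^2$ on every fixed network. This covers the first part of Theorem 1, and rings with $\Lambda\le2\pi$. For fixed $B$, this scheme randomizes and decodes a report in $O(n)$ expected arithmetic operations.

### B. Patterns with Drift

Given a slope $u\in[-1,1]$, put $\alpha=(1+u)/2$. Take an integer $k\in[0,B]$ with $|k-B\alpha|\le1$ and a shift-invariant random $k$-subset $X\subseteq\mathbb Z_B$. Define
$$\tau_j=2\,(1_X(j)-k/B).$$
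Then $|u+\tau_j|\le1+2/B$, so this pattern fits every slope within $\eta/2$ of $u$.

We need three choices of $X$. In the first two, $k=\lceil B\alpha\rceil$ if $\alpha\le1/2$, and $k=\lfloor B\alpha\rfloor$ otherwise. Write $\langle t\rangle=\min(t,1-t)$.

**Shuffle pattern.** Let $X$ be a uniform $k$-subset. Then
$$\Psi(t)=\frac{4k(B-k)}{B(B-1)}\ge1-u^2.\tag{5}$$

**Determinantal pattern.** For every orthogonal projection $\mathsf P$ of rank $k$ on $\mathbb C^B$, there is a random $k$-subset with $\Pr[T\subseteq X]=\det\mathsf P_{T,T}$ for all $T$ [6]. Take
$$\mathsf P_{jl}=\frac1B\sum_{r\in I}e^{2\pi ir(j-l)/B},\qquad I=\{0,\dots,k-1\}\subseteq\mathbb Z_B.$$
The covariance of $1_X(j)$ and $1_X(l)$ is $(k/B)1_{j=l}-|\mathsf P_{jl}|^2$. Its Fourier transform is $(k-|I\cap(I+Bt)|)/B$. Using $\langle t\rangle\le(B-1)/(2B)$, we obtain
$$\Psi(t)=4\min(\langle t\rangle,\langle k/B\rangle)\ge4\min(\langle t\rangle,\langle\alpha\rangle).\tag{6}$$

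**Hash pattern of step $m$.** If $B$ divides $m$, put $\tau=0$. Otherwise let $k$ be the integer nearest to $B\alpha$, draw $U$ uniformly from $\mathbb Z_B$, and put
$$r_j=(U+km^{-1}j)\bmod B,\qquad X=\{j:r_j\ge B-k\}.$$
Then $|X|=k$ and $\tau_j=(2/B)(r_j-r_{j+m})$.

If $u$ is uniform on $[-1,1]$, then $k$ is uniform modulo $B$. As in linear hashing [7], the $r_j$ are then pairwise independent and uniform, with variance $(B^2-1)/12$. Hence, for every $m\ge1$,
$$\int_{-1}^1\Psi(t)\,du=\frac83(1-B^{-2})\sin^2\pi mt.\tag{7}$$

### C. A Tilted Approach above the Threshold

Suppose that $\lambda_1<1$. Let $\phi$ attain $\lambda_1$. It is a sinusoid on each road, and we scale it so that $|\phi|,|\phi'|\le1/4$. For $0<\gamma\le1/2$, use the three envelopes
$$g_0=1-\gamma,\qquad g_\pm=\frac\gamma2(1\pm\phi).$$
With $g_0$ use the pairing pattern. With $g_\pm$ use the shuffle pattern for the slope at the start of the block.

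Take $B$ large enough that $\rho^2\ge1/2$. On the shrunk network the slopes are $\pm\phi'/(\rho(1\pm\phi))$. They lie in $[-1,1]$ and vary by $O(B\delta)$ on a span, so this is a design for small $\delta$.

Fix $p$ and put $\beta=\sum_xp_x\phi(x)$. We have $W\ge1/2$. By (5),
$$\Psi_b\ge(1-1/B)\big[(1-\gamma)\sigma+\gamma\chi(x_0)\big],\qquad\chi=\frac12\sum_\pm\frac{(1\pm\phi)^2-\phi'^2/\rho^2}{1\pm\beta}.$$
Here $1/3\le\chi\le3$. The mean of $\chi$ over the network is
$$\frac{1+(1-\lambda_1/\rho^2)\,\Lambda^{-1}\int\phi^2}{1-\beta^2}\ge1+\kappa,$$
for some $\kappa>0$ that is independent of $p$, of $\gamma$ and of all large $B$.

Now use the identity
$$\frac{\sigma^2}{(1-\gamma)\sigma+\gamma\chi}=(1+\gamma)\sigma-\gamma\chi+\frac{\gamma^2(\chi-\sigma)^2}{(1-\gamma)\sigma+\gamma\chi}.$$
The denominator is at least $2\sqrt{\gamma\sigma/6}$, so the last term is at most $12\gamma^{3/2}\sigma^{-1/2}$. Moreover, $B^{-1}\sum_t\sigma(t)^{-1/2}$ is bounded uniformly in $B$. Apply (3) and Lemmas 1–3, and let $B\to\infty$. This gives
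$$\limsup\frac{\delta^2R^{\rm lin}}n\le\frac{16}{\pi^2}\big(1-\kappa\gamma+O(\gamma^{3/2})\big).$$
A small $\gamma$ proves the second part of Theorem 1.

### D. A Localized Approach on Rings

Let $\Lambda>2\pi$, with $s$ and $K$ as in (1). Put
$$a=\sqrt{(1+s^2)/2},\qquad v_\pm=(1\pm s)/2.$$
Define a profile $\Phi$ on the ring by joining four pieces in order:

1. the arc $1+a\cos z$ for $|z|\le3\pi/4-\arctan s$;
2. exponential decay at rate 1 from $v_+$ to $v_-$;
3. the arc $1-a\cos z$ for $|z|\le\pi/4-\arctan s$;
4. exponential growth at rate 1 from $v_-$ to $v_+$.

The first arc ends at height $v_+$ with derivative $-v_+$. The second ends at height $v_-$ with derivative $v_-$. Thus $\Phi$ is continuously differentiable. Adding the lengths and integrals of the pieces gives period $\Lambda$ and $\int\Phi=K$.

Let $u=\Phi'/\Phi$. On the arcs, $(\Phi-1)^2+\Phi'^2=a^2$ and $\Phi+\Phi''=1$. Solving these equations gives
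$$\Phi=\frac{1\pm D}{1+u^2},\qquad u'=\mp\frac D\Phi,\qquad D=\sqrt{1-\tfrac12(1-s^2)(1+u^2)},$$
with the upper signs on the first arc. So $u$ traverses $[-1,1]$ once on each arc, and $|u'|\le1/\Phi$ throughout the ring. Under the change of variable $z\mapsto u$, the measure $\Phi^2dz$ on the arcs has density
$$\mu(u)=\frac{(1+D)^3+(1-D)^3}{D(1+u^2)^3}=\frac{2/D+6D}{(1+u^2)^3}\ge\frac{4\sqrt3}{(1+u^2)^3}\ge c:=\frac{\sqrt3}2.\tag{8}$$

The next lemma says that the target spectrum can be realized exactly after averaging over the slopes of $\Phi$.

***Lemma 4:*** For every $s\in(0,1)$ there is a probability distribution $(w_m)_{m\ge1}$ such that, for all $t\in[0,1]$,
$$\int_{-1}^14\min(\langle t\rangle,\langle\alpha\rangle)\,(\mu(u)-c)\,du+\frac{8c}3\sum_mw_m\sin^2\pi mt=K\sigma(t),\tag{9}$$
where $\alpha=(1+u)/2$. Moreover, $\int(1-u^2)\mu\,du=K$.

*Proof:* See Appendix A. ∎

Use the envelopes $g_y(x)=\Phi(x-y)/K$, where $y$ ranges over the ring. For a block starting at $x_0$, put $z=x_0-y$ and $u=u(z)$. Choose its pattern as follows:

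- If $|u|=1$ or $\Phi(z)<4B\delta/\eta$, use $\tau=0$.
- Otherwise use the determinantal pattern with probability $1-c/\mu(u)$, and the hash pattern of step $m$ with probability $cw_m/\mu(u)$.

In the second case the slope varies by at most $B\delta e^{B\delta}/\Phi(z)\le\eta/2$ on the span. Hence this is a design.

Take $p$ uniform. Then $\bar g_y\le e^\delta/\Lambda$. Since $\int\Phi^2\ge\int\mu\ge K$, we have $W\ge e^{-\delta}\Lambda/K$.

The region $\Phi<4B\delta/\eta$ has $\Phi^2dz$-measure at most $4B\delta K/\eta$, and each spectrum is at most $4B$. Switching off the patterns there therefore loses only $o(1)$. Equations (6), (7) and (9) now give
$$\Psi_b(t)\ge(1-o(1))(1-B^{-2})\frac\Lambda K\,\sigma(t),$$
uniformly in $\Lambda>2\pi$. As $n=\Lambda/\delta$, the right side of (4) is at most
$$(1+o(1))\frac K{\delta^3}\Big[\frac{16}{\pi^2(1-B^{-2})}+\eta\Big].$$

An announced uniform rotation of the buckets makes the worst-case error equal to this average. Shrink the ring by $\rho$, use $K(\rho\Lambda)\le K(\Lambda)$, and let $B\to\infty$. This proves the upper bounds for rings in Theorems 2 and 3.

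Finally, joining the ends of a segment by one more edge can only decrease distances. A scheme that is private on the resulting ring is therefore private on the segment. This gives the remaining upper bound in Theorem 3.

## V. Lower Bounds for Histogram Estimation

### A. An Information Bound

Call $f\in(0,\infty)^S$ *admissible* if $|\log f(x)-\log f(x')|\le\delta$ for adjacent buckets. The following lemma is the van Trees argument [8] with a matrix weight.

***Lemma 5:*** Let $A\ne0$ be positive semidefinite with $A\mathbf1=0$. Suppose that
$$\|Af\|^2\le\Gamma\Big(\frac1n\sum_xf(x)\Big)^2$$
for all admissible $f$. Then, for $0<\omega<1$,
$$\big(\sqrt{R^{\rm unb}}+1\big)^2\ge\frac{(\operatorname{tr}A)^2}\Gamma,\qquad\big(\sqrt{R^{\rm all}}+1\big)^2\ge\frac{(\operatorname{tr}A)^2}{\frac\Gamma{1-\omega}+\frac{4\pi^2n^2\operatorname{tr}(A^2)}{\omega^2N}}.$$

*Proof:* Let $\Pi$ be the projection onto $\mathbf1^\perp$ and put $r=\omega/(2n)$. Draw the coordinates of $\theta\in[-r,r]^S$ independently with density $r^{-1}\cos^2(\pi\theta_x/2r)$, which has Fisher information $\pi^2/r^2$. Draw the data independently from $p=\mathbf1/n+\Pi\theta$. Every entry of $p$ is at least $(1-\omega)/n$.

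If the protocol has error $R_0$, the triangle inequality shows that $\hat p=\hat H/N$ satisfies
$$N\,E\|\hat p-p\|^2\le(\sqrt{R_0}+1)^2.$$

Condition on the public randomness and the earlier reports. Let $f_i(x)$ be the density of the $i$-th report under input $x$, relative to its law under a uniform input. Almost surely, $f_i$ is admissible and has average 1. Relative to $\theta=0$, the transcript has density $\prod_ip\cdot f_i$.

Let $Z$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the transcript. Integration by parts gives $E[(\hat p-p)Z^T]=\Pi$. Hence $E[(\hat p-p)^TAZ]=\operatorname{tr}A$. Also,
$$AZ=A\nabla\log(\text{prior density})+\sum_i\frac{Af_i}{p\cdot f_i}.$$
Given $\theta$ and the past, the $i$-th summand has mean $A\mathbf1=0$ and second moment at most $\Gamma/(1-\omega)$. The terms are therefore orthogonal, and
$$E\|AZ\|^2\le\frac{\pi^2\operatorname{tr}(A^2)}{r^2}+\frac{N\Gamma}{1-\omega}.$$
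Cauchy–Schwarz proves the second claim.

For the first claim, fix $\theta=0$ and omit the prior. The identity $E[(\hat p-p)Z^T]=\Pi$ then follows by differentiating $E_p\hat p=p$, and $E\|AZ\|^2\le N\Gamma$. ∎

### B. Separating Drift from Fluctuation

Define
$$\mathcal E(F)=\int(F^2-F'^2).$$
This measures the budget left for fluctuation once the drift of $F$ has been paid for.

***Lemma 6:*** Let $\delta\to0$, either on a fixed network or on rings or segments with $\Lambda$ bounded below. There is a positive semidefinite $A$ with
$$A\mathbf1=0,\qquad\operatorname{tr}A\ge(4/\pi-o(1))n,\qquad\operatorname{tr}(A^2)=O(n),$$
and with the following property. For each admissible $f$ there is a positive Lipschitz function $F$ such that $F(z)=(1+o(1))f(x)$ whenever $d(z,x)\le\delta$, and
$$\|Af\|^2\le\delta\Big[\mathcal E(F)+o(1)\Big(\int F\Big)^2\Big],\qquad\int F=(1+o(1))\,\delta\sum_xf(x).\tag{10}$$
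The error terms are uniform in $f$. On a ring or segment, $|F'|\le F$.

*Proof:* Let $L$ be the Laplacian of the bucket graph and $\Delta$ its maximum degree. Put
$$P=\Big(I-\frac L{2\Delta}\Big)^{\lceil\delta^{-1/2}\rceil},\qquad A=\big(L(I-P^2)\big)^{1/2}.$$
Then $A\mathbf1=0$ and $\operatorname{tr}(A^2)\le\operatorname{tr}L=O(n)$.

We have $A=\psi(L)$ for an increasing function $\psi$ that converges uniformly to $\sqrt\lambda$ on $[0,2\Delta]$. Deleting $O(1)$ edges leaves $O(1)$ disjoint paths and does not increase any eigenvalue of $L$. A path on $k$ vertices has eigenvalues $4\sin^2(\pi j/2k)$ for $0\le j<k$. Their square roots sum to $4k/\pi+O(1)$. This proves the bound on $\operatorname{tr}A$.

Let $g=Pf$, and let $F$ interpolate $g$ with $\log F$ linear on each edge. The matrix $P$ averages over distance $O(\sqrt\delta)$, so $F=(1+o(1))f$ in the stated sense. Summing over edges gives
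$$f^TLf\le(1+o(1))\,\delta\int F^2,\qquad g^TLg=(1+o(1))\,\delta\int F'^2.$$
Since $0\le\|Af\|^2=f^TLf-g^TLg$, it follows that
$$\|Af\|^2\le\delta\Big[\mathcal E(F)+o(1)\int F^2\Big].$$

An admissible function decays at most exponentially from its maximum, so $\max F=O(\int F)$. This gives $\int F^2=O((\int F)^2)$. It also shows that the $O(1)$ buckets of degree other than two are negligible when $\int F$ is compared with $\delta\sum f$. This proves (10).

On a ring, $g$ is an average of shifts of $f$ and is therefore admissible. Hence $|F'|\le F$. On a segment the same holds after reflecting $f$ to a ring of $2n$ buckets. ∎

***Lemma 7:*** Let $F>0$ be Lipschitz on a ring of length $\Lambda$, with $|F'|\le F$. Then
$$\mathcal E(F)\le\frac{(\int F)^2}{K(\Lambda)}.$$
For integrable such $F$ on the real line, the same holds with $K=\pi+4$.

*Proof:* See Appendix B. ∎

### C. Completing the Proofs

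Suppose that the functions of Lemma 6 satisfy
$$\mathcal E(F)\le(1+o(1))\frac{(\delta\sum f)^2}{K_0}$$
for a constant $K_0>0$. Then Lemma 5 applies with $\Gamma=(1+o(1))\delta^3n^2/K_0$. The term from the prior is $O(n^3/(\omega^2N))$, which is $o(\Gamma)$ when $N\delta^3/n\to\infty$. Letting $\omega\to0$ gives
$$\liminf\delta^3R\ge\frac{16}{\pi^2}K_0.$$
It remains to find $K_0$ in each case.

*Networks with $\lambda_1\ge1$.* The definition of $\lambda_1$ gives $\int F'^2\ge\int F^2-(\int F)^2/\Lambda$. So $K_0=\Lambda$, which completes Theorem 1.

*Rings.* Lemma 7 gives $K_0=K(\Lambda)$ for fixed $\Lambda$, and $K_0=\pi+4$ when $\Lambda\to\infty$.

*Fixed segments.* Reflect $F$ to a ring of length $2\Lambda$. Lemma 7 gives $K_0=K(2\Lambda)/2$, which completes Theorem 2.

*Long segments.* Remove the buckets within distance $\sqrt\Lambda$ of either end. Apply Lemma 6 to the remaining segment, which has $(1-o(1))n$ buckets, and pad $A$ with zeros. Extend $F$ to the real line by exponential decay at rate 1. This does not change $\mathcal E(F)$.

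The tail attached at an endpoint $x$ has integral $F(x)$. By admissibility, the removed buckets on that side have $\delta\sum f\ge(1-o(1))f(x)$. Thus $\int_{\mathbb R}F\le(1+o(1))\,\delta\sum_Sf$. Lemma 7 gives $K_0=\pi+4$, which completes Theorem 3. ∎

### D. Error Comparison

TABLE I: Asymptotic values of $\delta^3\times$ error

| Setting | BFMM [1] | Optimum | Ratio |
|---|---|---|---|
| Network below or at the threshold | $4\Lambda$ | $16\Lambda/\pi^2$ | $\pi^2/4$ |
| Ring, any $\Lambda$ | $4\Lambda$ | $16K(\Lambda)/\pi^2$ | $\pi^2\Lambda/(4K(\Lambda))$ |
| Segment or ring, $\Lambda\to\infty$ | $4\Lambda$ | $16(\pi+4)/\pi^2$ | $\pi^2\Lambda/(4\pi+16)$ |

The experiments of [1] use $\epsilon=5$ on $[0,1]$, which is above the threshold. Since $K(10)\approx7.012$, Theorems 1 and 2 place the best asymptotic improvement in that setting strictly between $\pi^2/4$ and $3.53$.

## VI. Related Work

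**Metric privacy:** Geo-indistinguishability was introduced in [2] and adapted to road distances in [9]. Alvim et al. [10] and Imola et al. [11] study frequency estimation under metric privacy. Acharya et al. [12] determine the order of the sample complexity for block-structured privacy constraints.

The closest construction for a line is that of Xiang et al. [3], designed for range queries. It applies randomized response to every threshold bit. Each debiased bit has variance $e^\delta/(e^\delta-1)^2$, and a bucket indicator is the difference of two threshold bits. This gives the histogram error $(2+o(1))n/\delta^2$ quoted in Section I.

**Exact constants:** Ye and Barg [4] found the asymptotically exact squared error under ordinary local differential privacy. Pan [5] gives finite-sample results for unbiased estimation. In that model all pairs of inputs have the same budget, so neither the spectrum $\sigma$ nor a geometric threshold arises.

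**Techniques:** Fisher information bounds for locally private protocols are developed in [13]. Square roots of a workload's spectrum govern the singular value bound for the central matrix mechanism [14], and our choices of $A$ and $\sigma$ follow the same principle. Without the constraint $|F'|\le F$, the problem in Lemma 7 on the line is a form of the sharp Nash inequality of Carlen and Loss [15], whose extremal function is an arch of $1+\cos z$. Privacy replaces the ends of that arch by exponential tails. Determinantal measures [6] and linear hashing [7] are standard tools.

## VII. Conclusion

For equally spaced buckets and $\delta\to0$, we found the optimal histogram error on road networks up to the spectral threshold, on all rings, and on long segments. Up to the threshold, correlated fluctuation alone is optimal and improves on BFMM by the factor $\pi^2/4$. Above it, spending part of the budget on drift gives a further improvement.

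The results are asymptotic, and we have not optimized the rate of convergence. We have not determined the exact constant for a fixed segment or a general network above the threshold. Uneven spacing and two-dimensional grids are also not covered.

## Appendix

### A. The proof of the spectrum decomposition in Lemma 4

**Moments of $\mu$.** The two arcs have total length $\ell=2\pi-4\arctan s$. We have $\int_{\rm arcs}\Phi=\ell+2s$ and $K=\ell+4s$. Integrating by parts with $\Phi+\Phi''=1$ gives
$$\int(1-u^2)\mu=\int_{\rm arcs}(\Phi^2-\Phi'^2)=\ell+2s+2(v_+^2-v_-^2)=K.$$
On the arcs, $\Phi^2+\Phi'^2=2\Phi-(1-s^2)/2$, whose integral is $K+(1+s^2)\ell/2$. Averaging the two identities yields
$$\int\mu=K+(1+s^2)\Big(\frac\pi2-\arctan s\Big)\le K+\frac\pi2.\tag{11}$$
The last step uses $\arctan s\ge\pi s/4\ge\pi s^2/(2+2s^2)$.

**The weights.** For $t,\alpha\in[0,1]$,
$$4\min(\langle t\rangle,\langle\alpha\rangle)=\sum_{m\ge1}\frac{16}{\pi^2m^2}\sin^2\pi m\alpha\,\sin^2\pi mt.\tag{12}$$
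To check this, assume by symmetry that $t\le\alpha\le1/2$. Then combine $\sum_m m^{-2}\sin^2\pi mx=\pi^2x(1-x)/2$, valid on $[0,1]$, with
$$4\sin^2x\sin^2y=2\sin^2x+2\sin^2y-\sin^2(x+y)-\sin^2(x-y).$$

Define
$$J_m=\int_{-1}^1\sin^2(\pi m\alpha)(\mu-c)\,du,\qquad w_m=\frac3{8c}\Big[\frac{4K}{4m^2-1}-\frac{16J_m}{\pi^2m^2}\Big].$$
The $w_m$ are absolutely summable, and (2) and (12) give (9). Integrating (9) over $t\in[0,1]$ gives
$$K-\frac{4c}3+\frac{4c}3\sum_mw_m=K,$$
so $\sum_mw_m=1$. It remains to prove $w_m\ge0$, that is,
$$2J_m\le\frac{\pi^2K}8\Big(1+\frac1{4m^2-1}\Big).\tag{13}$$

**The case $m=1$.** The product formula for the cosine gives $\sin\pi\alpha=\cos(\pi u/2)\le1-u^2$. By (8),
$$J_1\le K-4\sqrt3\int_{-1}^1\frac{u^2(1-u^2)}{(1+u^2)^3}\,du-c=K-4\sqrt3\Big(\frac12-\frac\pi8\Big)-c<K-1.6.$$
Since $K\le\pi+4$, we have $(1-\pi^2/12)K<1.3$. Hence $J_1<\pi^2K/12$, which is (13).

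**The case $m\ge2$.** Here $2J_m=\int\mu-\sqrt3+E_m$, where
$$E_m=-2\int_0^1\cos(\pi m(1-u))\,\mu\,du=-\frac2{\pi m}\int_0^1\sin(\pi m(1-u))\,\mu'\,du.$$
By (11) and $K\ge2\pi$, it suffices to show that
$$E_m\le1.62+\frac{7.7}{4m^2-1}.\tag{14}$$
Indeed, $\sqrt3-\pi/2+2\pi(\pi^2/8-1)>1.62$ and $\pi^3/4>7.7$.

Put $v=1+u^2$ and consider $0\le u\le1$. The term $6D/v^3$ of $\mu$ decreases. For the term $2/(Dv^3)$, observe that
$$D^2v^6=v^6\Big(1-\frac{1-s^2}2v\Big)$$
increases up to $v=12/(7(1-s^2))$ and decreases afterwards. So $2/(Dv^3)$ decreases on $[0,u_0]$ and increases on $[u_0,1]$, for some $u_0\in[\sqrt{5/7},1]$. In particular $u_0>5/6$.

We can therefore write $\mu=\mu_\downarrow+\mu_\uparrow$. The function $\mu_\downarrow$ is positive and decreasing. The function $\mu_\uparrow$ is nondecreasing, vanishes on $[0,u_0]$, and is at most $2/(Dv^3)$.

We have $(1-u^2)/2\le D^2\le1$. For $u\le1/2$ this gives $D\in[1/3,1]$, and hence $2/D+6D\le8$. Thus $\mu(0)\le8$ and $\mu(1/2)\le8(4/5)^3$.

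The contribution of $\mu_\downarrow$ to $E_m$ is at most $16/(\pi m)$. When $m=2$, the sine is nonpositive on $[0,1/2]$, so this contribution is at most $\mu(1/2)/\pi<1.31$.

The sine is nonnegative for $u\ge1-1/m$. Hence $\mu_\uparrow$ contributes at most $\frac2{\pi m}\mu_\uparrow(1-1/m)$, which vanishes for $m\le6$. For $m\ge7$, at $u=1-1/m$ we have $D^2\ge1/(2m)$ and $v^3>5$. Thus $\mu_\uparrow(1-1/m)<\sqrt m$.

Altogether:

- for $m=2$, $E_m<1.31$;
- for $m=3$, $E_m\le16/(3\pi)<1.70$, while the right side of (14) is $1.84$;
- for $4\le m\le6$, $E_m\le4/\pi<1.28$;
- for $m\ge7$, $E_m\le16/(7\pi)+2/(\pi\sqrt7)<1$.

Each case satisfies (14). ∎

### B. The proof of the sharp inequality in Lemma 7

On a ring, scale $F$ so that its range is $[1-a,1+a]$ with $0\le a<1$. For $v$ in the interior of this range, put
$$q(v)=\sqrt{a^2-(v-1)^2},\qquad r(v)=\min(q(v),v),$$
$$w(v)=\min_{0<z\le v}\Big(\frac{q(v)^2}z+z\Big)=\frac{q(v)^2}{r(v)}+r(v).$$
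Since $|F'|\le F$, we have $q(F)^2+F'^2\ge w(F)|F'|$. The function $F$ traverses its range at least twice, so
$$\int\big(q(F)^2+F'^2\big)\ge T(a):=2\int_{1-a}^{1+a}w(v)\,dv.$$
Now $q(F)^2=2F-F^2-(1-a^2)$. Writing $Z(a)=(1-a^2)\Lambda+T(a)$, we obtain
$$\mathcal E(F)\le2\int F-Z(a)\le\frac{(\int F)^2}{Z(a)}.\tag{15}$$
It remains to show that $\min_aZ(a)=K(\Lambda)$.

If $a^2\le1/2$, then $q(v)\le v$ throughout, and $T(a)=4\int q=2\pi a^2$.

If $a^2=(1+s^2)/2$ with $0<s<1$, then $q(v)>v$ exactly when $(1-s)/2<v<(1+s)/2$. Differentiating under the integral gives
$$\frac{dT}{d(a^2)}=2\int\frac{dv}{r(v)}=2\pi-4\arctan s+4\operatorname{artanh}s=:\Lambda(s).$$
This increases from $2\pi$ to $\infty$. Hence $Z$ is a convex function of $a^2$.

For $\Lambda\le2\pi$, its minimum is $Z(0)=\Lambda$. For $\Lambda=\Lambda(s)$, its minimum is attained at $a^2=(1+s^2)/2$. Call this minimum $Z^*(s)$. Then $Z^*(0)=2\pi$ and
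$$\frac{dZ^*}{ds}=\frac{1-s^2}2\,\Lambda'(s)=\frac{4s^2}{1+s^2}.$$
Therefore $Z^*(s)=2\pi+4(s-\arctan s)=K(\Lambda)$.

On the real line, an integrable $F$ with $|F'|\le F$ tends to zero at both ends. Scale it to have maximum 2. The argument for (15) applies with $a=1$, and with $Z$ replaced by
$$T(1)=2\int_0^12\,dv+4\int_1^2\sqrt{v(2-v)}\,dv=4+\pi.\qquad∎$$
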